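# How Maximum Defective Clique Search Scales on Graphs of Bounded Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-defective clique is a vertex set that misses at most $k$ edges. Maximum defective cliques are usually sought in very large graphs of small degeneracy $\delta$, so we study how the running time must grow with the number $n$ of vertices. We give an exact algorithm with expected time
$$\min\{3^{\delta/3},2^{g}\}\cdot(k+\delta)^{O(k)}\cdot n^{e(k)},$$
where $g$ is $\delta+1$ minus the clique number. The exponent $e(k)$ is $1$ for $k\le 8$, $3/2$ for $9\le k\le 18$, and at most $9/5$ for $k\le 32$. Using Gaspers's recent algorithm for ring constraint problems, we obtain $e(k)=O(\sqrt{k}/\log^{1/4}k)$ for larger $k$. On graphs of bounded degeneracy, the problem is as hard as triangle detection from $k=9$ on, and as hard as 4-clique detection from $k=33$ on. Finally, we prove that the square root is essentially optimal. Unless 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\gamma})}$ for some $\gamma>0$, there is no $2^{k^{O(1)}}n^{O(k^{1/2-\varepsilon})}$-time algorithm for any $\varepsilon>0$, even when $\delta=2$.

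**Additional Key Words and Phrases:** $k$-Defective clique, Degeneracy, Join queries, Fine-grained complexity

## 1 Introduction

Communities in social and biological networks are rarely perfect cliques, in part because some interactions go unobserved. The $k$-defective clique model [29] accounts for this by tolerating $k$ missing edges. Finding a largest such set is NP-hard.

Dai, Li, Cui and Wang [10] solve the problem in time $O(m\gamma_k^n)$, where $\gamma_1=1.466$ and $\gamma_k$ tends to 2. Yang et al. [28] lower these bases. Yet the experiments in [10] handle graphs with millions of vertices for $k$ up to 20, and their running times follow the difference between the degeneracy and the clique number. No bound exponential in $n$ describes this behavior. For ordinary cliques the right kind of bound is known: the time is linear in $n$, and exponential only in the degeneracy $\delta$ [11] or in its gap to the clique number [27].

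For defective cliques, two issues remain. Firstly, the degeneracy-based branching algorithms [7, 15, 17] pay a factor $(\delta\Delta)^{\Theta(k)}$, where the maximum degree $\Delta$ can be close to $n$. Koana, Komusiewicz and Sommer [16] reduce the exponent of $n$ to $O(\sqrt k)$, and Bressan's counting algorithm [6] gives $\lceil 1/2+\sqrt{k/2}\rceil$, which is 4 at $k=20$. Secondly, the standard reduction from Clique [23] only rules out exponents below roughly $k^{1/4}$.

**Contribution.** We address both issues. Table 1 summarizes the results.

*Small exponents for small $k$.* We solve the problem in expected time $\min\{3^{\delta/3},2^g\}(k+\delta)^{O(k)}n^{e(k)}$, where $e(k)<2$ for every $k\le32$ (Theorem 4.1). This range contains every value of $k$ tested in [10]. The base $3^{1/3}<1.443$ does not depend on $k$. The proof classifies the join queries that 32 missing edges can encode.

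*An exponent $o(\sqrt k)$ for large $k$.* Combining the same framework with a theorem of Gaspers [12] gives $e(k)=O(\sqrt k/\log^{1/4}k)$ (Theorem 4.2).

*Lower bounds.* Linear time at $k=9$ would give linear-time triangle detection. Time $n^{2-\varepsilon}$ at $k=33$ would beat exhaustive search for 4-cliques by a polynomial factor, which only algebraic methods are known to do (Theorem 5.1). Our main lower bound raises $k^{1/4}$ to $k^{1/2-\varepsilon}$ (Theorem 5.2). It assumes the Satisfiability Hypothesis stated in Section 5.2, and applies to algorithms whose remaining dependence on $k$ is $2^{k^{O(1)}}$, as ours is.

Table 1. The exponent of $n$ on graphs of bounded degeneracy

| $k$ | Exponent $e(k)$ | Hardness |
|---|---|---|
| 1–8 | $1$ | optimal |
| 9–18 | $3/2$ | triangle detection |
| 19–30 | $5/3$ | triangle detection |
| 31 | $7/4$ | triangle detection |
| 32 | $9/5$ | triangle detection |
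| $\ge33$ | $O(\sqrt k/\log^{1/4}k)$ | 4-clique detection; conditionally not $O(k^{1/2-\varepsilon})$ |

These results are theoretical, and the factor $(k+\delta)^{O(k)}$ is large. We do not claim that $5/3$, $7/4$ and $9/5$ are optimal.

## 2 Problem Definition

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges, degeneracy $\delta$ and clique number $\omega$. Put
$$g=\delta+1-\omega,\qquad \beta=\min\{3^{\delta/3},2^g\}.$$
We compute a degeneracy ordering in linear time and direct each edge toward its later endpoint. The orientation is acyclic, and every out-neighborhood $N^+(v)$ has at most $\delta$ vertices. Induced subgraphs inherit this orientation. For a clique $K$, let $N(K)$ be its set of common neighbors, with $N(\emptyset)=V$.

*Definition 1 ($k$-defective clique [29]).* A set $S\subseteq V$ is a $k$-defective clique if at most $k$ pairs of its vertices are non-adjacent. The largest size of such a set is $\kappa_k(G)$.

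Subsets of $k$-defective cliques are $k$-defective. Deleting an endpoint of a missing edge shows that $\kappa_{k+1}(G)\le\kappa_k(G)+1$.

**Problem definition.** Given $G$ and $k\ge1$, find a $k$-defective clique with $\kappa_k(G)$ vertices.

Logarithms are binary, and $[t]=\{1,\dots,t\}$. We use a word RAM and implement dictionaries by hashing, so our upper bounds are on expected time. Search trees make the algorithms deterministic with logarithmic overhead.

## 3 A Join-Based Search Framework

We first reduce the problem to finding sets of at most $2k$ vertices. We then express that task by join queries.

### 3.1 Removing the Fully Adjacent Vertices

Let $\mathcal K$ be the family of cliques with at least $\omega-2k$ vertices. It contains the empty clique if $\omega\le2k$.

*Lemma 1. Every maximum $k$-defective clique has the form $K\cup D$ with $K\in\mathcal K$, $D\subseteq N(K)$ and $|D|\le2k$. The family $\mathcal K$ and all graphs $G[N(K)]$ can be built in time $\beta(k+\delta)^{O(k)}n$. The same expression bounds $\sum_{K\in\mathcal K}(1+|N(K)|)$.*

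*Proof.* Let $D$ consist of the endpoints of the missing edges, and let $K$ be the rest of the solution. The first claim follows from $\kappa_k(G)\ge\omega$.

For a vertex $v$ and an integer $j\ge0$, we can list at most $\min\{3^{\delta/3},2^j\}$ cliques of $G[N^+(v)]$ such that every clique omitting at most $j$ vertices of $N^+(v)$ lies in one of them. For the first bound, list all maximal cliques [25]. For the second, branch to depth $j$ on which endpoint of a non-adjacent pair to delete. In both cases the time exceeds the bound by a factor polynomial in $\delta$.

A clique with first vertex $v$ and at least $\delta+1-j$ vertices omits at most $j$ vertices of $N^+(v)$. Trying $j=0,1,\dots,g$ therefore determines $\omega$. Now take $j=g+2k$. Each listed clique has at most $\omega-1$ vertices, so every nonempty member of $\mathcal K$ is obtained from a listed clique by deleting at most $2k$ vertices and adding $v$. This generates $\mathcal K$ within the stated bound.

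Finally, $u\in N(K)$ exactly when $u\notin K$ and $K\cup\{u\}\in\mathcal K$. Deleting each vertex from each member of $\mathcal K$ thus produces all sets $N(K)$, and $\sum_K|N(K)|\le\omega|\mathcal K|$. Their edges are found by scanning out-neighborhoods. □

### 3.2 From Patterns to Queries

A *$k$-pattern* is an acyclic digraph with at most $2k$ vertices and at most $k$ non-adjacent pairs. For a pattern $P$ and an induced subgraph $G'$ of $G$, let $\hom(P,G')$ count the maps that send arcs to arcs. Let $\operatorname{inj}(P,G')$ count the injective ones. For $s\le2k$, the graph $G'$ has a $k$-defective clique of size $s$ exactly when $\operatorname{inj}(P,G')>0$ for some $k$-pattern with $s$ vertices.

Möbius inversion over the partitions $\sigma$ of $V(P)$ gives the standard identity [9]
$$\operatorname{inj}(P,G')=\sum_\sigma\ \hom(P/\sigma,G')\prod_{B\in\sigma}(-1)^{|B|-1}(|B|-1)!.\tag{1}$$
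A quotient with a loop or a directed cycle contributes zero. Every other quotient is again a $k$-pattern, because distinct non-adjacent pairs of blocks contain distinct non-adjacent pairs of $P$. It therefore suffices to count homomorphisms.

*Definition 2 (Query and cost).* A query $\mathcal Q$ consists of sets $R_1,\dots,R_a$, called scopes, whose elements are called variables. The type of a variable $x$ is $T(x)=\{i:x\in R_i\}$. Two variables are incomparable if neither type contains the other. The cost of $\mathcal Q$ is
$$c(\mathcal Q)=\binom a2+\sum_x\bigl(a-|T(x)|\bigr)+\#\{\text{incomparable pairs}\}.$$

An *instance* of $\mathcal Q$ has an integer table $F_i$ on the assignments to each $R_i$, stored by its nonzero entries. Its *value* is the sum of $\prod_iF_i$ over all assignments to the variables.

The next lemma uses Bressan's decomposition of a pattern by its sources [6].

*Lemma 2. For every $k$-pattern $P$, the number $\hom(P,G')$ is the value of an instance of a query of cost at most $k$. The instance can be built in time $(k+\delta)^{O(k)}|V(G')|$.*

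*Proof.* Let $u_1,\dots,u_a$ be the sources of $P$. Let $R_i$ contain the vertices other than $u_i$ that are reachable from $u_i$. For an assignment to $R_i$, let $F_i$ count its extensions to a homomorphism of $P[R_i\cup\{u_i\}]$. Once the image of $u_i$ is chosen, following arcs leaves at most $\delta$ choices for each further vertex. This gives the time bound. Every arc lies in some $R_i\cup\{u_i\}$, so the value is $\hom(P,G')$.

Two sources are non-adjacent. If $x\notin R_i$, then $x$ is not adjacent to $u_i$. An arc $x\to y$ implies $T(x)\subseteq T(y)$, so incomparable variables are non-adjacent. The three terms of the cost thus count disjoint sets of non-adjacent pairs. □

*Example 1. Subdivide every edge of $K_t$ and make the new vertices sources. The resulting query asks for a $t$-clique. Its cost is $3+3+3=9$ for $t=3$, and $15+12+6=33$ for $t=4$.*

### 3.3 Implementation of the Search Framework

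**Algorithm 1:** The join-based framework

```
Input: A graph G and an integer k ≥ 1
Output: A maximum k-defective clique S*
1  S* ← a maximum clique; build 𝒦 and all G[N(K)] by Lemma 1
2  foreach K ∈ 𝒦 and s = 1, ..., 2k do
3      compute inj(P, G[N(K)]) by (1) for all k-patterns P of size s
4      if some count is positive and |K| + s > |S*| then
5          extract a k-defective clique D ⊆ N(K) of size s
6          S* ← K ∪ D
7  return S*
```

Line 5 uses a standard self-reduction. While more than $s$ vertices remain, split them into $s+1$ nearly equal groups. Some group avoids a solution. Find such a group with the test of line 3, and delete it.

### 3.4 Complexity Analysis

THEOREM 3.1. *Let $e\ge1$. Suppose that $\hom(P,G')$ can be computed in time $(k+\delta)^{O(k)}|V(G')|^e$ for all $k$-patterns $P$ and nonempty induced subgraphs $G'$. Then Algorithm 1 finds a maximum $k$-defective clique in time $\beta(k+\delta)^{O(k)}n^e$.*

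*Proof.* Every set formed in line 6 is $k$-defective, and Lemma 1 shows that the maximum size is reached. Numbering vertices topologically leaves $(2k)^{O(k)}$ patterns, each with $(2k)^{O(k)}$ partitions. The graph in line 5 shrinks geometrically, so extraction costs $O(s^2)$ times the bound for one test. Finally, $\sum_K|N(K)|^e\le n^{e-1}\sum_K|N(K)|$, and Lemma 1 applies. □

## 4 The Proposed Counting Algorithms

In Sections 4.1 and 4.2, queries have constant size and all numbers fit in a constant number of words. A query *has exponent $e\ge1$* if its value can be computed in time $O(N^e)$, where $N$ is the total number of nonzero table entries.

### 4.1 Query Reduction Rules

We apply four rules for as long as possible.

1. If $R_i\subseteq R_j$ and $i\ne j$, multiply $F_i$ into $F_j$ and delete $R_i$.
2. If a variable lies in only one scope, sum it out.
3. If two variables have the same type, merge them.
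4. If a variable lies in every scope, split the instance by its value and delete the variable.

No rule increases the cost. The first three take linear time and do not increase $N$. The fourth gives instances whose sizes $N_v$ satisfy $\sum_vN_v^e\le N^e$. It therefore suffices to bound the exponents of *reduced* queries, to which no rule applies.

### 4.2 Queries of Cost at Most 32

The *primal graph* of a query joins two variables when they share a scope. For a set $C$ of variables, let $\rho(C)$ be the least total weight of a fractional cover of $C$ by scopes.

If the primal graph is chordal, its maximal cliques are the bags of a tree decomposition. A worst-case optimal join [21] lists the candidates for a bag $C$ in time $O(N^{\rho(C)})$, and dynamic programming then computes the value [1]. Such a query has exponent $\max\{1,\max_C\rho(C)\}$.

*Lemma 3. If $c(\mathcal Q)\le k\le32$, every clique $C$ of the primal graph satisfies $\rho(C)\le e(k)$, with $e(k)$ as in Table 1.*

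*Proof.* By duality, $\rho=\rho(C)$ is the largest total of nonnegative weights on $C$ that put weight at most 1 in each scope. Choose optimal weights with smallest support $B$, and put $b=|B|$. Let $E_1,\dots,E_h$ be the distinct maximal sets among the $R_i\cap B$. They cover every pair in $B$, and every fractional cover of $B$ by them has weight at least $\rho$.

Minimality has two consequences. First, for distinct $x,y\in B$, some $E_i$ contains $x$ but not $y$. Otherwise the weight of $y$ could be moved to $x$. Second, $b\le h$. Otherwise some nonzero vector on $B$ sums to zero on every $E_i$. It has entries of both signs, so moving along it or its negative removes a variable from the support without lowering the total. Hence
$$c(\mathcal Q)\ge\binom h2+\binom b2+\mu,\qquad \mu=\sum_{i=1}^h(b-|E_i|).\tag{2}$$

**Suppose $\rho>1$.** No $E_i$ equals $B$, so $\mu\ge h\ge b\ge3$. The cost is at least 9.

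**Suppose $\rho>3/2$.** At most one $E_i$ misses exactly one variable. Indeed, the sets $B\setminus\{x\}$ and $B\setminus\{y\}$, together with a set containing $x$ and $y$, would cover $B$ twice. Thus $b\ge4$ and $\mu\ge2h-1$. The cost is at least $6+6+7=19$.

**Suppose $\rho>5/3$.** First let $b=4$. If $B\setminus\{y\}$ is one of the sets, give it weight $2/3$. For each of the three pairs through $y$, give weight $1/3$ to a set containing that pair. This cover has weight $5/3$, a contradiction. Otherwise the sets are the six pairs, and (2) gives 33.

So $b\ge5$. If $h\ge6$, then (2) gives at least $15+10+11>32$. Hence $h=b=5$.

Some variable $x$ lies in at most two sets, since otherwise weights $1/3$ form a cover. The sets through $x$ cover $B$, so there are exactly two, say $E_1=\{x\}\cup A$ and $E_2=\{x\}\cup A'$. By the first consequence of minimality, $A$ and $A'$ are disjoint. By maximality, each of $E_3,E_4,E_5$ meets both $A$ and $A'$. Assume $|A|\le|A'|$.

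If $|A|=1$, the traces of $E_3,E_4,E_5$ on $A'$ form an antichain in a three-element set. If they are the singletons, (2) gives 33. If they are the pairs, the weights $(2,3,1,1,1)/5$ form a cover of weight $8/5$. Both cases are impossible.

Thus $A=\{y_1,y_2\}$ and $A'=\{z_1,z_2\}$. Three sets cover the four pairs between $A$ and $A'$, so one is a triple. By symmetry, $E_3=\{y_1,z_1,z_2\}$. Both remaining sets contain $y_2$, by maximality. They must separate $z_1$ and $z_2$ in both directions, and one of them must omit $y_1$. Up to symmetry, $E_5=\{y_2,z_2\}$ and one of the following holds.

- $E_4=\{y_1,y_2,z_1\}$. The cost is at least 31, and the cover $(2,2,1,1,1)/4$ gives $\rho\le7/4$.
- $E_4=\{y_2,z_1\}$. The cost is at least 32, and the cover $(3,2,2,1,1)/5$ gives $\rho\le9/5$. □

We next show that only two kinds of non-chordal query fit in the budget. Scopes are written by listing their variables.

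*Lemma 4. A reduced query of cost at most 32 with a non-chordal primal graph has cost at least 20. Up to renaming, it has one of two forms:*

- *(A) there are four scopes, and no variable has type $\{2,4\}$;*
- *(B) the scopes are $x_1x_2,\ x_2x_3z,\ x_3x_4z,\ x_4x_1,\ x_1z$.*

*Proof.* Take a chordless cycle $x_1,\dots,x_\ell$ with $\ell\ge4$, and scopes $R_i\ni x_i,x_{i+1}$, with indices read cyclically. A scope contains at most two cycle variables, and two only if they are consecutive. These scopes are therefore distinct, and the $x_i$ are pairwise incomparable. Together they contribute $2\binom\ell2+\ell(\ell-2)$ to the cost. This is at least 35 for $\ell\ge5$. So $\ell=4$, and the contribution is 20.

If $a=4$, the presence of all six types of size two would cost 33. This gives (A). Two additional scopes would add at least $9+4=13$, so the only other case is $a=5$.

Let $R_5$ contain $j\le2$ cycle variables. The five scopes and the cycle variables contribute $28-j$, leaving a budget of $4+j$. Charge each other variable for the scopes it misses and the cycle variables with which it is incomparable.

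Consider such a variable $z\in R_5$. By rules 2 and 4, it lies in one, two or three of $R_1,\dots,R_4$. In these cases it is comparable with at most two, one or two cycle variables, respectively. Its charge is thus at least 5, 5 or 3.

- *Case $j=0$.* The budget permits at most one variable in $R_5$. Then $R_5$ lies in another scope, contrary to rule 1.
- *Case $j=2$.* Say $x_1,x_2\in R_5$. Rule 1 gives $z\in R_5\setminus R_1$ and $z'\in R_1\setminus R_5$. The roles of $R_1$ and $R_5$ are interchangeable, so each has charge at least 3. They are also incomparable with each other. The total of 7 exceeds the budget.
- *Case $j=1$.* Say $x_1\in R_5$. The budget and rule 1 force $R_5=\{x_1,z\}$ with $z\notin R_1\cup R_4$. The types $\{2,5\}$ and $\{3,5\}$ have charge 7, so $T(z)=\{2,3,5\}$. This exhausts the budget. Any further variable would miss a scope and add to the cost. We obtain (B). □

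The next proof uses the heavy/light method of Alon, Yuster and Zwick [2].

*Lemma 5. Reduced queries of forms (A) and (B) have exponent $5/3$.*

*Proof.* Call an assignment to a variable set $X$ *heavy* if it extends to more than $N^{2/3}$ entries of some table whose scope contains $X$. Otherwise call it *light*. There are at most $N^{1/3}$ heavy assignments to $X$.

We split the sum according to the status of a constant number of sets, and enforce each case by deleting table entries. In each case we give one or two bags such that every scope lies in a bag and each bag has $O(N^{5/3})$ candidates that can be listed in that time. Assigning each table to one bag and aggregating on the intersection of the bags then gives the value.

*Form (A).* Put $X_{ij}=R_i\cap R_j$, and split on $X_{12},X_{23},X_{34},X_{14}$. Every type has size at least two and differs from $\{2,4\}$. Hence $R_4=X_{14}\cup X_{34}$, and every variable outside $R_3$ lies in $X_{12}\cup X_{14}$.

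If $X_{12}$ and $X_{14}$ are both heavy, combine their values with the entries of $F_3$. This lists at most $N^{5/3}$ full assignments. The case where $X_{23}$ and $X_{34}$ are both heavy is symmetric.

In the remaining cases, we may assume by symmetry that $X_{12}$ is light. Then $R_1\cup R_2$ has at most $N^{5/3}$ candidates. If $X_{34}$ is light or $X_{14}$ is heavy, so does $R_3\cup R_4$, and we use these two bags. Otherwise $X_{14}$ is light and $X_{34}$ is heavy, which makes $X_{23}$ light. We then use $R_1\cup R_4$ and $R_2\cup R_3$.

*Form (B).* Split on $z$, $x_2$ and $x_4$. If $z$ is light, or if both $x_2$ and $x_4$ are light, each entry of a ternary table has at most $N^{2/3}$ extensions to $x_1$. Use the bags $x_1x_2x_3z$ and $x_1x_3x_4z$. Otherwise $z$ is heavy and, by symmetry, so is $x_2$. Use the bags $x_4x_1x_2z$ and $x_3x_4zx_2$, which have at most $N^{5/3}$ and $N^{4/3}$ candidates. □

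THEOREM 4.1. *For $1\le k\le32$, a maximum $k$-defective clique can be found in expected time $\beta(\delta+1)^{O(1)}n^{e(k)}$, with $e(k)$ as in Table 1.*

*Proof.* Reduce the query of Lemma 2. If its primal graph is chordal, apply Lemma 3. Otherwise $k\ge20$, and Lemmas 4 and 5 give exponent $5/3\le e(k)$. Theorem 3.1 completes the proof. □

### 4.3 Queries of Large Cost

We use the following result, which extends the 2026 refutations of the Exponential Time Hypothesis. The *width* of a constraint is the sum of the logarithms of the domain sizes of its variables.

*Ring CSP theorem (Gaspers [12, Theorem 27]). Suppose that constraints take values in a commutative ring, and that their widths are at most $B$ and sum to $L$. The sum of their product over all assignments can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, apart from reading the input.*

THEOREM 4.2. *For $k\ge2$, a maximum $k$-defective clique can be found in expected time $\beta(k+\delta)^{O(k)}n^{O(\sqrt k/\log^{1/4}k)}$.*

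*Proof.* We may assume that $k$ is large. Put $\lambda=\log^{1/4}k$, and take the query of Lemma 2 for a graph with $n'\ge2$ vertices. It has $a=O(\sqrt k)$ scopes and at most $2k$ variables. We select $O(\sqrt k/\lambda)$ scopes, and call their variables *covered*.

If $a\le\sqrt k/\lambda$, select all scopes. Otherwise proceed in two stages.

First consider the uncovered variables with $|T(x)|\ge a/2$. By averaging, some scope contains at least half of them. So $O(\log k)$ selections cover them all. Each remaining variable contributes more than $a/2$ to the cost, so at most $2k/a$ remain.

Next put $t=\lceil\lambda\sqrt k/a\rceil$. While some scope contains at least $t$ uncovered variables, select it. This happens at most $2k/(at)\le2\sqrt k/\lambda$ times.

Enumerate the feasible assignments to the covered variables, without repetition, by choosing images for the selected sources and following arcs. There are at most $\delta^{2k}(n')^{O(\sqrt k/\lambda)}$ of them. If variables remain, each assignment leaves $a$ constraints of width at most $t\log n'$. Here $at=O(\lambda\sqrt k)$ and $\log a=\Omega(\log k)$. The Ring CSP theorem evaluates the remaining sum with
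$$(n')^{O(at/\sqrt{\log(2+a)})}=(n')^{O(\sqrt k/\lambda)}$$
operations. We work modulo a power of two larger than $(n')^{2k}$, so numbers have $O(k\log n')$ bits. Now apply Theorem 3.1. □

## 5 Lower Bounds

Let $\Gamma^\circ$ be the graph obtained by subdividing every edge of $\Gamma$ once. It has degeneracy at most 2. The next lemma abstracts the known subdivision argument [23].

*Lemma 6. Let $v_0,e_0\ge1$ and $k=\binom{v_0+e_0}{2}-2e_0$. Suppose that every set of $v$ vertices of $\Gamma$, with $1\le v<v_0$, spans fewer than $e_0-v_0+v$ edges. Then $\kappa_k(\Gamma^\circ)\ge v_0+e_0$ if and only if some $v_0$ vertices of $\Gamma$ span at least $e_0$ edges.*

*Proof.* The first condition says that some $v_0+e_0$ vertices of $\Gamma^\circ$ span at least $2e_0$ edges. The "if" direction is immediate.

Conversely, let such a set contain $v$ original vertices, which span $f$ edges of $\Gamma$. Clearly $v\ge1$. Each of its $v_0+e_0-v$ other vertices contributes at most two edges, so $v\le v_0$. At most $f$ of them contribute two, so $2e_0\le f+(v_0+e_0-v)$. The hypothesis forces $v=v_0$, and then $f\ge e_0$. □

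### 5.1 The Thresholds 9 and 33

THEOREM 5.1. *Fix $k$ and $c\ge1$. Suppose that $\kappa_k$ can be computed in time $f(\delta)n^c$ for some function $f$. If $k\ge9$, triangles in graphs with $m$ edges and no isolated vertices can be detected in time $O(m^c)$. If $k\ge33$, so can 4-cliques.*

*Proof.* Every graph satisfies the hypothesis of Lemma 6 for $(v_0,e_0)=(3,3)$ and for $(4,6)$. These choices give $k=9$ and $k=33$, and $\Gamma^\circ$ has $O(m)$ vertices.

To increase $k$, form $G^+$ by adding two non-adjacent vertices that are adjacent to all of $G$. Then
$$\kappa_{k+1}(G^+)=\max\{\kappa_k(G)+2,\ \kappa_{k+1}(G)+1\}=\kappa_k(G)+2.$$
The degeneracy grows by at most 2, so it stays bounded for fixed $k$. □

**Remark.** Assume the usual conjecture that combinatorial algorithms cannot beat exhaustive search for triangles or 4-cliques by a polynomial factor. For such algorithms, the exponent $3/2$ is then optimal for $9\le k\le18$, and 32 is the last value with an exponent below 2. Fast matrix multiplication lies outside this conjecture.

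### 5.2 The Square-Root Lower Bound

The *Satisfiability Hypothesis*, which goes back to Stearns and Hunt [24], asserts that for no $\gamma>0$ can 3-SAT with $M$ clauses be solved in time $2^{O(M^{1-\gamma})}$. It is consistent with the bound $2^{O(M/\sqrt{\log M})}$ from [12]; see also [20]. For randomized algorithms, we use its randomized version.

Lemma 6 gives $k=O((v_0+e_0)^2)$, so we need a hard problem whose solutions are sparse subgraphs. The difficulty is that an unrelated subgraph of the same size may be denser than a solution. We exclude this by labelling vertices with words of a code.

Fix an integer $d\ge2$, on which hidden constants may depend. For a sufficiently large integer $q$, put
$$r=dq\lceil\log^2q\rceil,\qquad v_0=2r^d,\qquad e_0=r^{d+1},\qquad w=2v_0,\qquad Y=\mathbb F_2^{\,w}.$$

The next lemma combines a subspace design [14] with a discrete Brascamp–Lieb inequality [8], as Brakensiek et al. [5] do for list recovery. We include a proof, using a doubling argument in the style of [13].

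*Lemma 7. In time $2^{q^{O(1)}}$ one can find linear maps $\pi_1,\dots,\pi_r:Y^q\to Y$, the first $q$ being the coordinate projections, with the following property. For every $t$ and every set $A\subseteq\mathbb F_2^{\,qw\times t}$ with $1\le|A|\le v_0$,*
$$\sum_{j=1}^r\bigl(|A|-|\pi_j(A)|\bigr)\le8q(|A|-1)\log v_0,\tag{3}$$
*where the maps act column by column.*

*Proof.* *Step 1: subspaces.* Choose $\pi_{q+1},\dots,\pi_r$ independently and uniformly. Let $W\subseteq Y^q$ have dimension $u$, with $1\le u\le v_0$. A given random map kills some $c$ independent vectors of $W$ with probability at most $2^{uc-wc}\le2^{-cw/2}$.

There are at most $2^{quw}$ choices of $W$, and at most $2^{ur}$ sequences of kernel dimensions. So the probability that these dimensions sum to at least $3qu$ for some $W$ is at most
$$\sum_{u\ge1}2^{quw+ur-3quw/2}=\sum_{u\ge1}2^{u(r-qv_0)}<1.$$
After including the first $q$ maps, some choice therefore satisfies
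$$\sum_{j=1}^r\dim(W\cap\ker\pi_j)\le4q\dim W\quad\text{whenever }\dim W\le v_0.\tag{4}$$
Exhaustive search finds it within the stated time.

*Step 2: distributions.* Write $H$ for Shannon entropy, and define
$$\Phi(X)=\sum_jH(X\mid\pi_jX)-4qH(X).$$
We claim that $\Phi\le0$ for all distributions on any fixed subspace of dimension at most $v_0$. By compactness, choose a maximizer $X$ of largest entropy. Let $X'$ be an independent copy, and put $Z=X+X'$. The chain rule gives
$$2H(X)=H(Z)+H(X\mid Z),$$
$$2H(X\mid\pi_jX)=H(Z,X\mid\pi_jZ,\pi_jX)\le H(Z\mid\pi_jZ)+H(X\mid\pi_jX,Z).$$
Hence $2\Phi(X)\le\Phi(Z)+\mathbb E_z\,\Phi(X\mid Z=z)$, so $Z$ is also a maximizer. It follows that $H(Z)\le H(X)=H(Z\mid X')$, and $Z$ is independent of $X'$. The law of $X$ is then invariant under translation by differences of points in its support. Thus $X$ is uniform on a coset of a subspace, and (4) gives $\Phi(X)\le0$.

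*Step 3: sets of matrices.* Let $X$ be uniform on $A$, with columns $X^1,\dots,X^t$. Each conditional distribution of a column is supported on at most $v_0$ vectors. By Step 2,
$$\sum_jH(X\mid\pi_jX)\le\sum_i\sum_jH(X^i\mid\pi_jX^i,X^{<i})\le4q\sum_iH(X^i\mid X^{<i})=4q\log|A|.$$
A fiber of $\pi_j$ with $f$ elements of $A$ contributes $f\log f\ge f-1$ to $|A|\,H(X\mid\pi_jX)$. So the left side of (3) is at most $4q|A|\log|A|$, which implies (3). □

**The template.** Define a bipartite graph $J$. One side consists of the points of $[r]^d$. The other has $r/d$ copies of each axis-parallel line, each adjacent to the points of that line. Then $J$ is $r$-regular, with $v_0$ vertices and $e_0$ edges.

The graph $J$ is edge-transitive and has diameter at most $2d+2$, so it expands by a standard argument (cf. [3]). Send one unit of flow between every two vertices, divided equally among their shortest paths. All edges carry the same load, which is at most $v_0(2d+2)/r$. Hence the set $\partial W$ of edges leaving $W\subseteq V(J)$ satisfies
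$$|\partial W|\ge\frac{r|W|}{4d+4}\qquad\text{if }|W|\le v_0/2.\tag{5}$$

**The host.** Fix $h\ge1$. A point label is an element of $Y^{\otimes d}\otimes\mathbb F_2^h$. A label for a line in direction $i$ is an element of the same tensor product with its $i$-th factor replaced by $Y^q$.

The vertices of $\Gamma$ are the pairs consisting of a vertex of $J$ and a label for it. For a line copy $L$ in direction $i$, join $(L,\alpha)$ to $(p,\pi_{p_i}\alpha)$ for every $p\in L$. Here $\pi_{p_i}$ acts on the $i$-th factor. Viewing $\alpha$ as a matrix with $qw$ rows, this is the action in Lemma 7.

*Lemma 8. Any $v\le v_0$ vertices of $\Gamma$ span at most $rv/2$ edges. If $v_0$ vertices span $e_0$ edges, then exactly one of them lies over each vertex of $J$.*

*Proof.* Let $\mu_x$ of the chosen vertices lie over $x\in V(J)$, and put $\xi=\sum_x\max\{\mu_x-1,0\}$. Let $A_L$ be the set of chosen labels over a line copy $L$ in direction $i$. The number of spanned edges over the template edge $Lp$ is at most
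$$\min\{\mu_L,\mu_p\}+|A_L|-|\pi_{p_i}(A_L)|.$$
By (3), the differences sum to at most $8q\xi\log v_0$.

Put $W_j=\{x:\mu_x\ge j\}$. The minima sum to
$$\sum_{j\ge1}|E(J[W_j])|=\frac12\sum_{j\ge1}\bigl(r|W_j|-|\partial W_j|\bigr).$$
For $j\ge2$ we have $|W_j|\le v_0/2$, and these sizes sum to $\xi$. By (5), the number of spanned edges is at most
$$\frac{rv}{2}-\Bigl(\frac r{8d+8}-8q\log v_0\Bigr)\xi.$$
The bracket is positive for large $q$, because $\log v_0=O(\log q)$. This proves the bound, and equality forces $\xi=0$. □

THEOREM 5.2. *Assume the Satisfiability Hypothesis. For no $\varepsilon>0$ can $\kappa_k$ be computed in time $2^{k^{O(1)}}n^{O(k^{1/2-\varepsilon})}$ on graphs of degeneracy at most 2.*

*Proof.* Suppose there is such an algorithm, with $\varepsilon<1/2$, and fix $d\ge2/\varepsilon$. Take a 3-CNF formula with $M$ clauses. After a linear increase in size, we may assume that each variable occurs at most three times. Put $q=\lfloor M^\gamma\rfloor$ for a sufficiently small constant $\gamma>0$. In particular, both $q^{3d}$ and $w^d$ are at most $M/q^d$.

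*Routing the formula.* Distribute the variables and the clauses evenly over the subgrid $[q]^d$. We join the two ends of each occurrence by two-phase routing [26]. For each ordered pair of end points, distribute its occurrences evenly over all $q^d$ intermediate points. Connect each end to the intermediate point by correcting coordinates $1,\dots,d$ in order.

A half-route is at a given point after $i$ corrections only if its end is one of $q^i$ points and its intermediate point belongs to a $q^{-i}$ fraction of the subgrid. Allowing for rounding, every point is visited $O(M/q^d+q^{3d})=O(M/q^d)$ times.

Give each point one bit for every variable placed there and one for every route that visits it. Require that:

- each route starts with the value of its variable;
- the bits of a route agree at consecutive points;
- each clause is satisfied by the bits that arrive for it.

These requirements can be met exactly when the formula is satisfiable. Each involves only points on one axis-parallel line of $[q]^d$.

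*Building the graph.* Choose the least $h$ for which a point label, which has $w^dh$ bits, can hold the bits of any point. Then $w^dh=O(M/q^d)$. Since $\pi_1,\dots,\pi_q$ are the coordinate projections, a label of a line meeting $[q]^d$ is the tuple of labels of its $q$ subgrid points. Delete from $\Gamma$ every such line vertex whose label violates a requirement on its line. Call the result $\Gamma'$.

If the formula is satisfiable, choose valid labels on $[q]^d$. They are the blocks of a tensor $Z\in(Y^q)^{\otimes d}\otimes\mathbb F_2^h$. Label each point $p\in[r]^d$ by $(\pi_{p_1}\otimes\dots\otimes\pi_{p_d}\otimes\mathrm{id})Z$. Label a line in direction $i$ in the same way, with the identity in place of the $i$-th map. This gives $v_0$ vertices of $\Gamma'$ that span $e_0$ edges.

Conversely, by Lemma 8, any such set gives one label to each vertex of $J$, consistently along all edges of $J$. Its subgrid labels therefore meet every requirement.

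Lemma 8 also gives the hypothesis of Lemma 6, because $rv/2=e_0v/v_0<e_0-v_0+v$ for $v<v_0$. So one computation of $\kappa_k$ on the subdivision of $\Gamma'$ decides the formula.

*Running time.* Line labels have $O(M/q^{d-1})$ bits, so $n=2^{O(M/q^{d-1})}$. Also $k\le(v_0+e_0)^2\le q^{2d+3}$. Therefore
$$k^{1/2-\varepsilon}\log n=O\bigl(Mq^{5/2-\varepsilon(2d+3)}\bigr)=O(M/q).$$
Lemma 7 and the factor $2^{k^{O(1)}}$ cost $2^{q^{O(1)}}$, and the rest of the construction takes time $2^{O(M/q^{d-1})}$. For small $\gamma$ the total is $2^{O(M^{1-\gamma})}$, contradicting the hypothesis. □

**Remark.** Experiments often require $\kappa_k\ge k+2$ [10]. Adding $k+2$ universal vertices enforces this, and increases both $\kappa_k$ and $\delta$ by $k+2$. Our lower bounds thus persist under this requirement on graphs of degeneracy $O(k)$.

## 6 Related Works

**Maximum defective clique search.** The algorithms of [10, 28] improve the base of an exponential in $n$, while those of [7, 15, 17] are also analyzed through the degeneracy. Separating the endpoints of missing edges from the remaining clique is used in [15, 17]. Those algorithms choose the endpoints first. We choose the clique first, which makes the total size of the subproblems linear in $n$. The branching in Lemma 1 follows the use of the clique-core gap in [27].

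**Subgraph counting in degenerate graphs.** Bera et al. [4], building on [6], show that homomorphisms can be counted in linear time from patterns without induced cycles of length at least six. Such a cycle has at least nine non-edges. For constant $\delta$, the case $k\le8$ of Theorem 4.1 can therefore also be deduced from their work, although with a worse dependence on $\delta$. Paul-Pena and Seshadhri [22] obtain subquadratic time for patterns with at most nine vertices, whereas ours have up to 64. The ratios $3/2$, $5/3$ and $9/5$ also occur in Mills's study of pair coverings [19].

**Lower bounds for sparse patterns.** Marx [18] introduced the use of routing to prove nearly tight lower bounds for sparse *colored* patterns, and Theorem 5.2 follows this approach. A defective clique has no prescribed colors or shape. Lemma 8 is the additional step that makes the edge count enforce both.

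## 7 Conclusion

On graphs of bounded degeneracy, a maximum $k$-defective clique can be found in expected linear time for $k\le8$ and in subquadratic time for $k\le32$. At $k=9$ and $k=33$ the problem captures triangle detection and 4-clique detection. For large $k$ the exponent is $o(\sqrt k)$, by the Ring CSP theorem. Under the Satisfiability Hypothesis, it cannot be $O(k^{1/2-\varepsilon})$ with a $2^{k^{O(1)}}$ prefactor. The best exponents for $19\le k\le32$ remain open, as does reducing the factor $(k+\delta)^{O(k)}$ enough for practical use.
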